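# The Sharp Stability Threshold for Elliptic Solution Operators and Their Variationally Mimetic Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The error analysis of variationally mimetic operator networks (VarMiON) assumes that the solution of an elliptic problem is a Lipschitz function of the conductivity. We determine when this holds for steady heat conduction on a cube in any dimension $d\ge2$, with Dirichlet or Neumann conditions on each face, bounded loads, and measurable symmetric conductivities between $\lambda$ and $\Lambda$. Let $\kappa=\sqrt{\Lambda/\lambda}$ and $s>d/2$. A change of size $\epsilon$ in the $L^s$ norm of the conductivity changes the solution in $L^2$, in the worst case, by order $\epsilon$ if $s>\kappa$, by order $\epsilon|\log\epsilon|^{1-1/\kappa}$ if $s=\kappa$, and by order $\epsilon^{s/\kappa}$ if $s<\kappa$. For $d=2,3$, Lipschitz stability in $L^2$ therefore holds on this class exactly when $\Lambda/\lambda<4$. The same threshold governs Lagrange finite elements on quasi-uniform meshes, and it decides whether the Lipschitz constant of a convergent VarMiON can stay bounded as its latent dimension grows. The proof identifies the optimal exponent in Meyers' theorem as $2\kappa/(\kappa-1)$ in every dimension, for both the exact and the finite element solution. Its main tool is an inequality derived from a vector-valued obstacle problem. In the plane, this inequality also gives the $L^r$ bound for the Beurling–Ahlfors transform conjectured by Iwaniec.

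## 1 Introduction

Operator networks approximate the map from the data of a partial differential equation (PDE) to its solution. General-purpose designs include the DeepONet [15] and the Fourier neural operator [14]. The VarMiON of Patel, Ray, Abdelmalik, Hughes and Oberai [19] takes its structure from the Galerkin method. The loads pass through linear branches, and a nonlinear branch turns the conductivity $\theta$ into a matrix $\mathbf D$ that stands in for the inverse stiffness matrix.

The generalization estimate in [19] rests on two stability hypotheses. The exact solution must be Lipschitz in the $L^2$ norm of $\theta$, and $\mathbf D$ must have a Lipschitz constant $L_D$. A remark in [19, Section 4.4] suggests that another Lebesgue norm may be needed to keep $L_D$ under control as the latent dimension varies, and leaves the matter open.

Bonito, DeVore and Nochetto [6] showed that stability in the coefficient follows from higher integrability of $\nabla u$. By Meyers' theorem [16], $\nabla u\in L^r$ for some $r>2$. In the plane, Astala's area distortion theorem [1] gives the optimal range $r<2\kappa/(\kappa-1)$, where $\kappa=\sqrt{\Lambda/\lambda}$; see Leonetti and Nesi [13]. Laminates proposed by Milton [17] and analyzed in [9, 2] show that the range is sharp even for scalar conductivities.

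Astala's argument uses holomorphic motions and is confined to two dimensions. For $d\ge3$, Iwaniec and Sbordone [12] obtained a range that is independent of the dimension but shorter than the planar one. For finite elements, the standard result covers a small interval around $r=2$ [7, Section 8.6].

We settle the stability question on the unit cube, with a Dirichlet or Neumann condition on each face. This is the geometry of the experiments in [19]. The results hold for every $d\ge2$ and all measurable symmetric conductivities between $\lambda$ and $\Lambda$.

1. **The optimal Meyers exponent.** For bounded loads, $\nabla u\in L^r$ for all $r<2\kappa/(\kappa-1)$. At the endpoint, the energy in any set $A$ is at most $C|A|^{1/\kappa}$ (Theorem 4.4). Lagrange finite element solutions on quasi-uniform meshes satisfy the $L^r$ bounds in the same open range, uniformly in the mesh size (Theorem 4.7).

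2. **The exact modulus of continuity.** For $s>d/2$ we determine, up to constants, the modulus of continuity of $\theta\mapsto u$ from $L^s$ to $L^2$ (Theorem 4.6). The map is Lipschitz if and only if $s>\kappa$.

3. **The Lipschitz constant of the network.** Let $s>d/2$. If $s>\kappa$, the branch that reproduces the inverse stiffness matrix has a Lipschitz constant in the discrete $L^s$ norm that is bounded independently of the latent dimension. If $s\le\kappa$, no sequence of networks that converges for all continuous conductivities has bounded Lipschitz constants (Theorem 4.9).

The upper bounds all come from one inequality, Theorem 4.2. The function integrated in its proof is due to Burkholder [8] and Šverák [20]. In the plane the inequality is the conjecture studied by Baernstein and Montgomery-Smith [4], who showed that it implies Iwaniec's conjecture [11] on the norm of the Beurling–Ahlfors transform. The closest earlier results known to us are the bound $1.575(r-1)$ for that norm [5] and the sharp integral inequalities for quasiconformal maps in [3].

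We prove Theorem 4.2 by splitting a field with an obstacle problem. This device is not ours. It is partial balayage in potential theory [10], and we recall its use by Ouyang, Spector and Stockdale [18] for a dimension-free weak type $(1,1)$ bound on the Riesz transform. We cite that preprint from memory and use no result from it. We know of no source for the step from the splitting to Theorem 4.2, but it is short and may have been noticed independently.

Section 2 describes the model problem and its discretization, and Section 3 the network. Section 4 contains the stability analysis. Section 5 extends the upper bounds to nonlinear problems, and Section 6 concludes.

## 2 PDE model and discretization

Let $\Omega=(0,1)^d$ with $d\ge2$. Let $\Gamma_g$ be a nonempty union of faces, let $\Gamma_\eta$ be the rest of the boundary, and put $\mathcal V=\{w\in H^1(\Omega):w|_{\Gamma_g}=0\}$. We write $\|\cdot\|_r$ for the $L^r$ norm. Vectors carry the Euclidean norm and matrices the operator norm.

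Fix $0<\lambda<\Lambda$. Let $\mathcal T$ be the set of measurable symmetric matrix fields with $\lambda I\le\theta\le\Lambda I$. The solution $u=\mathcal S(f,\theta,\eta)\in\mathcal V$ is defined by
$$(\theta\nabla u,\nabla w)=(f,w)+(\eta,w)_{\Gamma_\eta}\qquad\forall\,w\in\mathcal V.\tag{2.1}$$

After dividing by $\sqrt{\lambda\Lambda}$, we may assume that $\lambda=1/\kappa$ and $\Lambda=\kappa$. Set
$$r_*=\frac{2\kappa}{\kappa-1},\qquad \nu=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad 1-\frac2{r_*}=\frac1\kappa,\qquad\frac{\nu}{1+\nu}=\frac1{r_*}.$$

We call a pair of vectors $(E,\sigma)$ *$\kappa$-elliptic* if
$$|\sigma-E|\le\nu|\sigma+E|,\qquad\text{or equivalently}\qquad|\sigma|^2+|E|^2\le(\kappa+\kappa^{-1})\,\sigma\cdot E.\tag{2.2}$$
This is the distortion condition of [12]. Diagonalizing $\theta$ shows that $(\nabla u,\theta\nabla u)$ is $\kappa$-elliptic almost everywhere.

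By the Sobolev, trace and Poincaré inequalities and the Hahn–Banach theorem, the right side of (2.1) can be written as $(G,\nabla w)$. The field $G$ can be chosen to satisfy either of the bounds
$$\|G\|_\infty\le C(\|f\|_\infty+\|\eta\|_\infty),\qquad \|G\|_q\le C(\|f\|_2+\|\eta\|_\infty),\tag{2.3}$$
where in the second bound $q$ is any fixed exponent with $\frac12-\frac1d<\frac1q\le\frac12$.

### 2.1 Numerical solution

Consider a shape-regular, quasi-uniform family of simplicial meshes with maximal element diameter $h$. Let $\mathcal V^h\subset\mathcal V$ be the Lagrange space of a fixed degree, with nodal basis $\boldsymbol\Phi$ and nodal interpolant $I_h$. The Galerkin solution of (2.1) in $\mathcal V^h$, with exact integration, is denoted by $\mathcal S^h(f,\theta,\eta)$. The stiffness and mass matrices are $\mathbf K(\theta)$ and $\mathbf M$.

### 2.2 Periodic extension

The reflections in the faces of $\Omega$ generate a finite group acting on $\mathbb T=(\mathbb R/4\mathbb Z)^d$, and the images of $\Omega$ tile $\mathbb T$. Let $\varsigma$ be the character of this group that equals $-1$ on reflections in Dirichlet faces and $+1$ on reflections in Neumann faces. For a group element $g$ with linear part $g'$, extend functions and vector fields by
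$$u(gx)=\varsigma(g)u(x),\qquad B(gx)=\varsigma(g)g'B(x).$$

A function in $\mathcal V$ then extends to $H^1(\mathbb T)$, and (2.2) is preserved. For $\psi\in H^1(\mathbb T)$,
$$\int_{\mathbb T}B\cdot\nabla\psi=\int_\Omega B\cdot\nabla\Big(\sum_g\varsigma(g)\,\psi\circ g\Big),$$
and the sum belongs to $\mathcal V$. Hence a field orthogonal to $\nabla\mathcal V$ extends to a field orthogonal to all periodic gradients. In the same way, a field orthogonal to $\nabla\mathcal V^h$ extends to one orthogonal to the gradients of all finite element functions on the reflected mesh.

## 3 Variationally mimetic operator network

A VarMiON reads a continuous scalar conductivity through its values $\Theta\in\mathbb R^k$ at $k$ sensor nodes. It reads the loads through vectors $\widehat{\mathbf F}$ and $\widehat{\mathbf N}$ of sensor values. Its output is
$$\widehat{\mathcal S}(f,\theta,\eta)=\boldsymbol\tau^\top\mathbf D(\Theta)\big(\mathbf A\widehat{\mathbf F}+\widetilde{\mathbf A}\widehat{\mathbf N}\big).$$
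Here $\boldsymbol\tau$ is a vector of $p$ trunk functions, $\mathbf A$ and $\widetilde{\mathbf A}$ are matrices, and $\mathbf D(\Theta)\in\mathbb R^{p\times p}$ is the nonlinear branch. The number $p$ is the latent dimension.

Given positive quadrature weights $w_i$, we measure sensor values by
$$\|\Theta\|_s=\Big(\sum_iw_i|\Theta_i|^s\Big)^{1/s}.$$
Let $L_D(s)$ be the Lipschitz constant of $\mathbf D$ on $[1/\kappa,\kappa]^k$ in this norm.

The *exactly mimetic* network is the one that reproduces the Galerkin method. Its sensors are the mesh vertices, its weights are the integrals of the piecewise linear hat functions, and
$$\boldsymbol\tau=\mathbf M^{-1/2}\boldsymbol\Phi,\qquad\mathbf D(\Theta)=\mathbf M^{1/2}\mathbf K(\theta^h)^{-1}\mathbf M^{1/2},\tag{3.1}$$
where $\theta^h$ is the piecewise linear interpolant of $\Theta$. This trunk is orthonormal in $L^2$, and $\mathbf D(\Theta)$ is the matrix of $f\mapsto\mathcal S^h(f,\theta^h,0)$ in that basis.

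## 4 Stability analysis

The quantity to be determined is the modulus of continuity
$$\omega_s(\epsilon)=\sup\|\mathcal S(f,\theta,\eta)-\mathcal S(f,\theta',\eta)\|_2.\tag{4.1}$$
The supremum is taken over $\|f\|_\infty\le1$, $\|\eta\|_\infty\le1$, and $\theta,\theta'\in\mathcal T$ with $\|\theta-\theta'\|_s\le\epsilon$.

We first prove an inequality on the torus and deduce the integrability of $\nabla u$. We then construct extremal conductivities, and treat $\mathcal S$, $\mathcal S^h$ and $\widehat{\mathcal S}$ in turn.

### 4.1 An inequality for the Helmholtz reflection

Let $\mathcal Q$ be the orthogonal projection of $L^2(\mathbb T;\mathbb R^d)$ onto gradients, and let $\mathcal R=I-2\mathcal Q$. Then $\mathcal R$ is an isometry and $\mathcal R^2=I$. Although $\mathcal R$ is nonlocal, its composition with the Laplacian is local:
$$\mathcal R\Delta w=\Delta w-2\nabla(\nabla\cdot w).$$

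Call a linear isometry $U$ of $L^2(\mathbb T;\mathbb R^n)$ *admissible* if, for all $w\in H^2(\mathbb T;\mathbb R^n)$, the components of $U\Delta w$ are fixed linear combinations of the second derivatives of $w$. The reflection $\mathcal R$, the identity, and finite direct sums of these are admissible. Integrals in this subsection are over $\mathbb T$ unless indicated otherwise.

**Lemma 4.1.** *Let $U$ be admissible, let $X\in L^2(\mathbb T;\mathbb R^n)$ have mean value $X_0$, and let $t>|X_0|$. There are a measurable set $O$ and a field $\mu$ such that:*

1. *$|\mu|\le t$ on $\mathbb T$, and $|\mu|=t$ on $O$;*
2. *$X=\mu$ and $UX=U\mu$ almost everywhere outside $O$;*
3. *$\int_O|X|\ge t|O|$.*

*Proof.* Consider the functional
$$w\mapsto\int\tfrac12|\nabla w|^2+t|w|-X\cdot w\qquad\text{on }H^1(\mathbb T;\mathbb R^n).$$
It is convex and continuous. If $w_0$ is the mean of $w$, Poincaré's inequality bounds it below by
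$$\tfrac12\|\nabla w\|_2^2-C\|X\|_2\|\nabla w\|_2+(t-|X_0|)\,|\mathbb T|\,|w_0|.$$
It is therefore coercive and has a minimizer $w$. Put $O=\{w\ne0\}$.

The term $t\int|w|$ is continuous on $L^2$, so the sum rule for subdifferentials applies. It gives a field $\mu$ with
$$-\Delta w+\mu=X,\qquad|\mu|\le t,\qquad\mu=t\,w/|w|\ \text{ on }O.$$
This proves the first claim and shows that $w\in H^2$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this to $w$ and then to $\nabla w$ gives $D^2w=0$ almost everywhere outside $O$. Both $X-\mu=-\Delta w$ and $UX-U\mu=-U\Delta w$ therefore vanish there. This proves the second claim.

For $\delta>0$, the map $z\mapsto z/\sqrt{|z|^2+\delta}$ is the gradient of a smooth convex function. Integration by parts then gives
$$\int(X-\mu)\cdot\frac{w}{\sqrt{|w|^2+\delta}}=\int\nabla w:\nabla\frac{w}{\sqrt{|w|^2+\delta}}\ge0.$$
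Let $\delta\to0$. Dominated convergence yields $\int_O(X\cdot w/|w|-t)\ge0$, which proves the third claim. ∎

**Theorem 4.2.** *Let $U$ be admissible, $X\in L^2(\mathbb T;\mathbb R^n)$, $Y=UX$ and $\rho=|X|+|Y|$. Then for every $t>0$,*
$$\int(\rho-t)_+^2\le2\int|Y|\,(\rho-t)_+.\tag{4.2}$$

*Proof.* Define
$$L=\begin{cases}|X|^2-|Y|^2&\text{where }\rho\le t,\\ 2t|X|-t^2&\text{where }\rho>t.\end{cases}$$
The first expression minus the second is $(t-|X|)^2-|Y|^2$. This is nonnegative where $\rho\le t$. It is nonpositive where $\rho>t$ and $|X|\le t$. Hence
$$L\ge2t|X|-t^2\ \text{ everywhere},\qquad L\ge|X|^2-|Y|^2\ \text{ where }|X|\le t.\tag{4.3}$$

We claim that $\int L\ge0$. If $t\le|X_0|$, this follows from the first inequality in (4.3). Otherwise take $O$ and $\mu$ from Lemma 4.1. Use the first inequality on $O$, and the second outside $O$, where $|X|=|\mu|\le t$. This gives
$$\int_OL\ge2t\int_O|X|-t^2|O|\ge t^2|O|=\int_O|\mu|^2,$$
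$$\int_{\mathbb T\setminus O}L\ge\int_{\mathbb T\setminus O}\big(|\mu|^2-|U\mu|^2\big).$$
Adding the two, we obtain $\int L\ge\|\mu\|_2^2-\|U\mu\|_2^2=0$.

Finally, $|Y|^2-(t-|X|)^2=(\rho-t)\big(2|Y|-(\rho-t)\big)$, so
$$L=|X|^2-|Y|^2+2|Y|(\rho-t)_+-(\rho-t)_+^2.$$
Since $\|X\|_2=\|Y\|_2$, the inequality $\int L\ge0$ is (4.2). ∎

**Corollary 4.3.** *In the setting of Theorem 4.2, let $2<r<\infty$. Suppose that $|Y|\le\beta\rho+\gamma$, where $0\le\beta<1/r$ and $0\le\gamma\in L^r$. Then $\rho\in L^r$ and*
$$\int\rho^r\le r\int|Y|\rho^{r-1},\qquad\|\rho\|_r\le\frac{r}{1-\beta r}\|\gamma\|_r.\tag{4.4}$$

*Proof.* Let $J_m(\rho)=\int_0^mt^{r-3}(\rho-t)_+\,dt$. This is a nondecreasing function of $\rho$, bounded by $C_m\rho$. As $m\to\infty$ it increases to $\rho^{r-1}/((r-1)(r-2))$.

With respect to the weight $t^{r-3}(\rho-t)_+$, the mean of $\rho-t$ over $t>0$ equals $2\rho/r$. Restricting to $t<m$ can only increase this mean. Multiplying (4.2) by $t^{r-3}$ and integrating over $(0,m)$ therefore gives
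$$\int\rho J_m(\rho)\le r\int|Y|J_m(\rho),\tag{4.5}$$
and both sides are finite.

Put $\tilde\gamma=2r\gamma/(1-\beta r)$. The hypothesis and the monotonicity of $J_m$ give
$$2\int\rho J_m(\rho)\le\int\tilde\gamma J_m(\rho)\le\int\rho J_m(\rho)+\int\tilde\gamma J_m(\tilde\gamma).$$
Cancelling and letting $m\to\infty$ shows that $\rho\in L^r$. The limit of (4.5) is the first inequality in (4.4). The second follows from the hypothesis and Hölder's inequality. ∎

We record two consequences. For $Z\in L^r(\mathbb T;\mathbb R^d)$, take $X=\mathcal RZ$, $Y=Z$, $\beta=0$ and $\gamma=|Z|$.

- Since $2|\mathcal QZ|\le\rho$, the norm of $\mathcal Q$ on $L^r$ is at most $r/2$. By duality, the same bound holds on $L^{r'}$, where $r'=r/(r-1)$.

- Burkholder's elementary inequality [8] states that, for $a,b\ge0$ and $r\ge2$,
$$a^r-(r-1)^rb^r\le r(1-1/r)^{r-1}\big(a-(r-1)b\big)(a+b)^{r-1}.$$
With $a=|X|$ and $b=|Y|$, the right side has nonpositive integral by (4.4). Thus $\|\mathcal RZ\|_r\le(r-1)\|Z\|_r$ in every dimension. For $d=2$ and fields of mean zero, $\mathcal R$ is the Beurling–Ahlfors transform up to a sign and a complex conjugation. Letting the period tend to infinity gives the bound conjectured in [11]. We do not use this consequence below.

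### 4.2 Integrability of the gradient

**Theorem 4.4.** *Let $u\in\mathcal V$ and $\sigma,G\in L^2(\Omega;\mathbb R^d)$. Assume that $(\nabla u,\sigma)$ is $\kappa$-elliptic almost everywhere and that $(\sigma,\nabla w)=(G,\nabla w)$ for all $w\in\mathcal V$.*

*(a) If $2<r<r_*$ and $G\in L^r$, then*
$$\|\nabla u\|_r\le\frac{r}{2(1-r/r_*)}\|G\|_r.$$

*(b) If $G\in L^q$ for some $q>r_*$, then every measurable set $A\subset\Omega$ satisfies*
$$\int_A|\nabla u|^2\le C(d,\kappa,q)\,\|G\|_q^2\,|A|^{1/\kappa}.$$

*Proof.* Extend all fields as in Section 2.2, and set
$$E=\nabla u,\qquad B=\sigma-G,\qquad X=B+E,\qquad Y=B-E.\tag{4.6}$$
Since $\mathcal QE=E$ and $\mathcal QB=0$, we have $Y=\mathcal RX$. By (2.2),
$$|Y|\le\nu|X|+(1+\nu)|G|.\tag{4.7}$$
With $\rho=|X|+|Y|$, this reads $|Y|\le\rho/r_*+|G|$. Also $2|E|\le\rho$. Corollary 4.3 with $\beta=1/r_*$ proves (a).

For (b), let $\Psi(t)=\int_{\mathbb T}(\rho-t)_+^2$. This function is bounded and continuously differentiable, with $\Psi'(t)=-2\int_{\mathbb T}(\rho-t)_+$. Insert the bound for $|Y|$ in (4.2), and use $\rho(\rho-t)_+=(\rho-t)_+^2+t(\rho-t)_+$. The result is
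$$(r_*-2)\Psi(t)+t\Psi'(t)\le2r_*\int_{\mathbb T}|G|(\rho-t)_+.$$
Multiply by $t^{r_*-3}$ and integrate from zero:
$$t^{r_*-2}\Psi(t)\le\frac{2r_*}{(r_*-1)(r_*-2)}\int_{\mathbb T}|G|\rho^{r_*-1}\le C\|G\|_q^{r_*}.$$
The last step uses Hölder's inequality and Corollary 4.3, which applies because $(r_*-1)q'<r_*$.

Now $\int_A\rho^2\le2t^2|A|+2\Psi(t)$. The choice $t=\|G\|_q|A|^{-1/r_*}$ proves (b). ∎

**Remark.** The interior version holds in any domain. Suppose that $u\in H^1_{\rm loc}$ solves $\nabla\cdot(\theta\nabla u)=0$ and that $\nabla u\in L^r_{\rm loc}$ for some $r\ge2$. Let $\chi$ be a cutoff supported in a cube. By Sobolev's inequality, $\chi u$ satisfies the hypotheses of Theorem 4.4 on that cube, with $G\in L^q$ for any finite $q$ such that $1/q>1/r-1/d$. Finitely many applications of (a) bring $r$ as close to $r_*$ as desired, and then (b) applies.

### 4.3 Extremal conductivities

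The lower bounds use the staircase laminate of [17, 9, 2]. We include the construction because we need the measure of each step. The symbol $\asymp$ denotes two-sided bounds with constants independent of $j$, $n$ and $\epsilon$.

**Lemma 4.5.** *There are $f_0\in C_c^\infty(\Omega)$, an integer $j_0$ and $c>0$ with the following property. For every $n>j_0$ there are a scalar conductivity $\theta_n$ with values in $\{1/\kappa,1,\kappa\}$ and disjoint sets $A_{j_0},\dots,A_n$ on which $\theta_n\ge1$, such that*
$$|A_j|\asymp j^{-r_*-1}\quad(j<n),\qquad|A_n|\asymp n^{-r_*}.$$
*Moreover, $u_n=\mathcal S(f_0,\theta_n,0)$ satisfies $\int_{A_j}|\nabla u_n|^2\ge cj^2|A_j|$ for $j_0\le j\le n$.*

*Proof.* Fix an integer $j_0>1/(\kappa-1)$. Choose $u_0\in C_c^\infty(\Omega)$ with $\nabla u_0=j_0e_1$ on a cube $\Omega_0$, and put $f_0=-\Delta u_0$. Starting from $(\tilde u,\sigma)=(u_0,\nabla u_0)$, we modify the pair inside $\Omega_0$ while keeping
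$$\tilde u\in\mathcal V,\qquad(\sigma,\nabla w)=(f_0,w)\quad\forall\,w\in\mathcal V.\tag{4.8}$$

Say that a box is in state $(\alpha,\beta)$ if $\nabla\tilde u=\alpha e_1$ and $\sigma=\beta e_1$ on it. Let $\chi$ be a cutoff supported in the box and equal to one on a slightly smaller box. Let $\zeta$ be a periodic sawtooth with two slopes, and let $m$ be large. Two operations preserve (4.8):

- Adding $\chi\,\zeta(mx_1)/m$ to $\tilde u$ splits $\alpha$ into two prescribed values and leaves $\beta$ unchanged.
- Adding $(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ to $\sigma$, with $\psi=\chi\,\zeta(mx_2)/m$, splits $\beta$ and leaves $\alpha$ unchanged.

In each case the new states occupy finitely many boxes. Their volume fractions are arbitrarily close to those that preserve the mean. The remaining exceptional set can be made arbitrarily small. For large $m$, the fields on it obey a bound independent of its measure, and we never modify them again.

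For $j=j_0,\dots,n-1$, first split the state $(j,j)$ into $(j/\kappa,j)$ and $(j+1,j)$. Then split $(j+1,j)$ into $(j+1,(j+1)/\kappa)$ and $(j+1,j+1)$. The fractions assigned to the first state in these two splittings are
$$\pi_j=\frac1{j+1-j/\kappa},\qquad\pi_j'=\frac1{(j+1)(1-1/\kappa)}.$$
Both lie in $(0,1)$, and both equal $r_*/(2j)+O(j^{-2})$. The fraction of $\Omega_0$ that reaches $(j,j)$ is therefore
$$\prod_{i=j_0}^{j-1}(1-\pi_i)(1-\pi_i')\asymp j^{-r_*}.$$

For $j<n$, let $A_j$ be the union of the boxes left in state $(j/\kappa,j)$. Let $A_n$ be the union of those in state $(n,n)$. Set $\theta_n=\beta/\alpha$ on each final box, and $\theta_n=1$ elsewhere.

Then $\sigma=\theta_n\nabla\tilde u$ outside the exceptional sets. By (4.8) and the energy estimate,
$$\|\nabla(u_n-\tilde u)\|_2\le\kappa\|\sigma-\theta_n\nabla\tilde u\|_2.$$
For fixed $n$ the right side can be made arbitrarily small. The claims follow, since $|\nabla\tilde u|\ge j/\kappa$ on $A_j$. ∎

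By Jensen's inequality, $\int_\Omega|\nabla u_n|^{r_*}\ge c\log n$ for large $n$. Thus no bound of the form in Theorem 4.4(a) holds at $r=r_*$. The sets $A_n$ show that the power $1/\kappa$ in Theorem 4.4(b) is optimal.

### 4.4 Stability of $\mathcal S$

**Theorem 4.6.** *Let $d/2<s<\infty$. For $0<\epsilon\le1/2$, the modulus (4.1) satisfies*
$$\omega_s(\epsilon)\asymp\begin{cases}\epsilon&\text{if }s>\kappa,\\ \epsilon\,|\log\epsilon|^{1-1/\kappa}&\text{if }s=\kappa,\\ \epsilon^{s/\kappa}&\text{if }s<\kappa,\end{cases}$$
*with constants depending only on $d$, $\kappa$ and $s$. The lower bounds hold already for scalar conductivities, $\eta=0$, and the single source $f_0/\|f_0\|_\infty$.*

*Proof. Upper bounds.* Let $u$ and $u'$ be the solutions for $\theta$ and $\theta'$, and put $\delta=|\theta-\theta'|\le\kappa$. For $\|g\|_2\le1$, let $v=\mathcal S(g,\theta,0)$. Then
$$(g,u-u')=\big((\theta'-\theta)\nabla u',\nabla v\big)\le\int_\Omega\delta\,|\nabla u'||\nabla v|.\tag{4.9}$$
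Let $r=2s/(s-1)$. Since $s>d/2$, (2.3) represents the loads of both $u'$ and $v$ by fields bounded in $L^q$, for some $q>r$.

If $s>\kappa$, then $r<r_*$. Hölder's inequality and Theorem 4.4(a) bound (4.9) by $C\|\delta\|_s$.

If $s\le\kappa$, then $q>r_*$. Apply the Cauchy–Schwarz inequality and Theorem 4.4(b) on each level set of $\delta$. This bounds (4.9) by
$$C\int_0^\kappa|\{\delta>t\}|^{1/\kappa}\,dt.$$
For $s<\kappa$, the estimate $|\{\delta>t\}|\le(\epsilon/t)^s$ gives $C\epsilon^{s/\kappa}$. For $s=\kappa$, the interval $(0,\epsilon)$ contributes at most $\epsilon$ to the integral. By Hölder's inequality, the rest contributes at most
$$\Big(\int_\epsilon^\kappa t^{\kappa-1}|\{\delta>t\}|\,dt\Big)^{1/\kappa}\Big(\int_\epsilon^\kappa\frac{dt}t\Big)^{1-1/\kappa}\le\epsilon\Big(\log\frac\kappa\epsilon\Big)^{1-1/\kappa}.$$
Taking the supremum over $g$ proves the upper bounds.

*Lower bounds.* Constant conductivities give $\omega_s(\epsilon)\ge c\epsilon$, which settles the case $s>\kappa$.

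Otherwise take $\theta_n$ from Lemma 4.5 and put $c_0=1-1/\kappa$. Let $0\le\delta\le c_0$ be supported on $\bigcup_jA_j$, so that $\theta'=\theta_n-\delta\in\mathcal T$. Let $u'=\mathcal S(f_0,\theta',0)$. Testing the variational principle with $u_n$ gives
$$(f_0,u')=\max_{w\in\mathcal V}\big[2(f_0,w)-(\theta'\nabla w,\nabla w)\big]\ge(f_0,u_n)+\int_\Omega\delta|\nabla u_n|^2.$$
Hence $\|u'-u_n\|_2\ge c\int_\Omega\delta|\nabla u_n|^2$. Recall that $r_*-2=r_*/\kappa$.

For $s<\kappa$, choose $\delta=c_0\mathbf 1_{A_n}$. Then
$$\|\delta\|_s\asymp n^{-r_*/s},\qquad\|u'-u_n\|_2\ge cn^{-r_*/\kappa}.$$

For $s=\kappa$, choose $\delta=c_0\sum_{j<n}(j/n)^{r_*/\kappa}\mathbf 1_{A_j}$. Then, for large $n$,
$$\|\delta\|_\kappa\asymp n^{-r_*/\kappa}(\log n)^{1/\kappa},\qquad\|u'-u_n\|_2\ge cn^{-r_*/\kappa}\log n.$$

These are the required bounds along a sequence $\epsilon_n\to0$ with $\epsilon_{n+1}\asymp\epsilon_n$. Monotonicity in $\epsilon$ extends them to all $\epsilon\le1/2$. ∎

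Some comments are in order.

- The dependence on $f$ and $\eta$ is Lipschitz in $L^2$ by the energy estimate. For $d=2,3$, the stability hypothesis of [19, Section 4.1] therefore holds on all of $\mathcal T$ if and only if $\Lambda/\lambda<4$.
- The conductivities in the experiments of [19] lie in $(0.02,0.99)$, so $\kappa\approx7.04$. For these bounds the optimal Hölder exponent in $L^2$ is about $0.28$.
- The lower bounds concern constants that depend only on $d$, $s$, $\lambda$ and $\Lambda$. On a fixed family of smooth conductivities, a Lipschitz bound can still hold with a constant that depends on their smoothness.

### 4.5 Stability of $\mathcal S^h$

A Galerkin flux is not divergence-free, so the proof of Theorem 4.4 does not apply directly. We cannot afford to lose a fixed factor in (4.4) either, since that would change the exponent. We therefore average the fields at an intermediate scale and carry the energy of the unresolved oscillations as one additional component.

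**Theorem 4.7.** *Let $2<r<r_*$, $u\in\mathcal V^h$, $\sigma\in L^2(\Omega;\mathbb R^d)$ and $G\in L^r(\Omega;\mathbb R^d)$. Assume that $(\nabla u,\sigma)$ is $\kappa$-elliptic almost everywhere and that $(\sigma,\nabla w)=(G,\nabla w)$ for all $w\in\mathcal V^h$. Then*
$$\|\nabla u\|_r\le C\|G\|_r,$$
*where $C$ depends only on $d$, $\kappa$, $r$, the polynomial degree, and the shape-regularity and quasi-uniformity constants.*

*Proof.* Work on $\mathbb T$ with the fields (4.6). Inequality (4.7) still holds, and $B$ is orthogonal to all finite element gradients.

Let $M\ge4$ be a number to be fixed later, and put $\ell=M^dh$ and $R=M\ell$. If $4R>1$, then $h$ is bounded below in terms of $M$. In that case the result follows from an inverse inequality and the energy bound $\|E\|_2\le(\kappa+\kappa^{-1})\|G\|_2$. We therefore assume $4R\le1$. Until $M$ is fixed, all constants are independent of it.

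*Step 1: averages.* Let $\varphi\ge0$ be a smooth even mollifier, supported in the unit ball and positive on the closed ball of radius $1/2$. Write $\bar Z=\varphi_\ell*Z$, and define
$$[Z]=(\varphi_R*|Z|^2)^{1/2},\qquad\{Z\}=(\varphi_R*\varphi_\ell*|Z|^2)^{1/2},$$
$$\langle Z\rangle(z)=\Big(R^{-d}\int_{|x-z|<4R}|Z|^2\Big)^{1/2}.$$
By Young's inequality, $\|[Z]\|_r$ and $\|\{Z\}\|_r$ are at most $\|Z\|_r$. Since $\varphi_R*\varphi_\ell\ge cR^{-d}$ on the ball of radius $R/4$, covering by translates of this ball gives $\|\langle Z\rangle\|_r\le C\|\{Z\}\|_r$.

Put $\rho=\{X\}+\{Y\}$, which is a bounded function. Minkowski's inequality and (4.7) give
$$\{Y\}\le\rho/r_*+\{G\},\qquad\|\langle E\rangle\|_r+\|\langle B\rangle\|_r\le C\|\rho\|_r.\tag{4.10}$$

*Step 2: the main inequality.* By Jensen's inequality, $N=(\{Y\}^2-[\bar Y]^2)^{1/2}$ is a real function. We claim that
$$\big\|([\mathcal R\bar Y]^2+N^2)^{1/2}+\{Y\}\big\|_r\le r\|\{Y\}\|_r.\tag{4.11}$$

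To see this, approximate convolution with $\varphi_R$ by a Riemann sum with nodes $y_j$ and weights $c_j\ge0$. Let $\mathbf Y$ be the field whose components are the vectors $\sqrt{c_j}\,\bar Y(\cdot-y_j)$ and the scalar $N$. The operator $U=\mathcal R\oplus\dots\oplus\mathcal R\oplus I$ is an admissible involution. Corollary 4.3 with $\beta=0$ gives
$$\big\||U\mathbf Y|+|\mathbf Y|\big\|_r\le r\|\mathbf Y\|_r.$$
The operator $\mathcal R$ commutes with translations, and $\bar Y$ and $\mathcal R\bar Y$ are smooth. The Riemann sums therefore converge uniformly, and (4.11) follows.

Let $P=\varphi_R*(\overline{E\cdot B}-\bar E\cdot\bar B)$. From $|X|^2-|Y|^2=4E\cdot B$ and $\mathcal Q\bar E=\bar E$ we get
$$\{X\}^2=[\bar X]^2+N^2+4P,\qquad\bar X=\mathcal R\bar Y+2\mathcal Q\bar B.$$
Combining these identities with (4.10) and (4.11) gives
$$(1-r/r_*)\|\rho\|_r\le r\|G\|_r+2\|\mathcal Q\bar B\|_r+2\big\||P|^{1/2}\big\|_r.\tag{4.12}$$

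*Step 3: the term $\mathcal Q\bar B$.* For $\psi\in H^1(\mathbb T)$, standard interpolation estimates and $h\le\ell$ give, at almost every $x$,
$$h^{-1}|\bar\psi-I_h\bar\psi|+|\nabla(\bar\psi-I_h\bar\psi)|\le C\,\frac h\ell\,\ell^{-d}\int_{|y-x|<2\ell}|\nabla\psi|.\tag{4.13}$$

Let $Z$ be smooth and write $\mathcal QZ=\nabla\psi$. Galerkin orthogonality, (4.13) and Fubini's theorem yield
$$\int_{\mathbb T}\mathcal Q\bar B\cdot Z=\int_{\mathbb T}B\cdot\nabla(\bar\psi-I_h\bar\psi)\le C\,\frac h\ell\Big(\frac R\ell\Big)^{d/2}\int_{\mathbb T}\langle B\rangle|\nabla\psi|.$$
Since $\mathcal Q$ is bounded on $L^{r'}$, it follows that
$$\|\mathcal Q\bar B\|_r\le CM^{-d/2}\|\rho\|_r.\tag{4.14}$$

*Step 4: the term $P$.* Fix $z$ and put $\chi=\varphi_R(z-\cdot)$, so that $|\chi|+R|\nabla\chi|\le CR^{-d}$. Let $\tilde u=\varphi_\ell*\bar u$, and define the finite element function $v=u-I_h\tilde u$. Because $\varphi$ is even and $B$ is orthogonal to $\nabla I_h(\chi v)$,
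$$P(z)=\int_{\mathbb T}B\cdot\big(\bar\chi E-\varphi_\ell*(\chi\bar E)-\nabla I_h(\chi v)\big).$$
The field in parentheses is the sum of four terms:
$$(\bar\chi-\chi)E,\qquad\chi\,(\varphi_\ell*\bar E)-\varphi_\ell*(\chi\bar E),$$
$$\chi\nabla(I_h\tilde u-\tilde u),\qquad\chi\nabla v-\nabla I_h(\chi v).$$
All four are supported within distance $2R$ of $z$. Let $e$ be the $L^2$ norm of $E$ on $\{|x-z|<4R\}$.

The first two terms have $L^2$ norm at most $CR^{-d}(\ell/R)e$, by the Lipschitz bound on $\chi$. The third has norm at most $CR^{-d}(h/\ell)e$, by (4.13) with $\psi=\bar u$.

On each element, the fourth term is unchanged if a constant is subtracted from $\chi$. Inverse inequalities then bound its $L^2$ norm on that element by $C\|\nabla\chi\|_\infty$ times the $L^2$ norm of $v$ there. Write $v=(u-\tilde u)+(\tilde u-I_h\tilde u)$. The usual mollification estimate and (4.13) bound the $L^2$ norm of $v$ on $\{|x-z|<2R\}$ by $C\ell e$. So the fourth term also has norm at most $CR^{-d}(\ell/R)e$.

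The Cauchy–Schwarz inequality now gives $|P|\le CM^{-1}\langle B\rangle\langle E\rangle$. By (4.10),
$$\big\||P|^{1/2}\big\|_r\le CM^{-1/2}\|\rho\|_r.\tag{4.15}$$

*Step 5: conclusion.* Fix $M$ so large that (4.14) and (4.15) can be absorbed in the left side of (4.12). Then $\|\rho\|_r\le C\|G\|_r$. An inverse inequality gives $|E|\le C(R/h)^{d/2}\langle E\rangle$, and $R/h=M^{d+1}$ is now a constant. The result follows from (4.10). ∎

The range $r<r_*$ is optimal here too. For each $\theta_n$ in Lemma 4.5, the Galerkin gradients converge in $L^2$ to $\nabla u_n$. By Fatou's lemma, a uniform bound at $r=r_*$ would pass to the limit, which is impossible.

**Corollary 4.8.** *Let $\max(\kappa,d/2)<s<\infty$. There is a constant $C$, independent of $h$, such that for all $\theta,\theta'\in\mathcal T$,*
$$\|\mathcal S^h(f,\theta,\eta)-\mathcal S^h(f,\theta',\eta)\|_2\le C(\|f\|_2+\|\eta\|_\infty)\|\theta-\theta'\|_s.$$

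*Proof.* Relation (4.9) holds when $u$, $u'$ and $v$ are the Galerkin solutions. Apply Hölder's inequality, (2.3), and Theorem 4.7 with $r=2s/(s-1)$. ∎

### 4.6 Stability of $\widehat{\mathcal S}$

Call a sequence of networks $\widehat{\mathcal S}_n$, of any architecture, *convergent* if two conditions hold. First, its sensor quadratures converge to the integral for every continuous function on $\overline\Omega$. Second,
$$\widehat{\mathcal S}_n(f_0,\theta,0)\to\mathcal S(f_0,\theta,0)\quad\text{in }L^2$$
for every scalar $\theta\in\mathcal T\cap C(\overline\Omega)$. Let $\widehat L_n(s)$ be the Lipschitz constant of $\Theta\mapsto\widehat{\mathcal S}_n(f_0,\theta,0)$ from $\|\cdot\|_s$ to $L^2$.

**Theorem 4.9.** *Let $d/2<s<\infty$.*

*(a) If $s>\kappa$, the constant $L_D(s)$ of the exactly mimetic network (3.1) is bounded independently of the latent dimension and the number of sensors.*

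*(b) If $s\le\kappa$, every convergent sequence of networks has $\widehat L_n(s)\to\infty$. In particular, $L_D(s)\to\infty$ for (3.1) as $h\to0$.*

*Proof.* For (a), the interpolants $\theta^h$ and $\theta'^h$ lie in $\mathcal T$. Jensen's inequality gives $\|\theta^h-\theta'^h\|_s\le\|\Theta-\Theta'\|_s$. The claim follows from Corollary 4.8, because the trunk is orthonormal.

For (b), suppose that $\widehat L_n(s)\le L$ along a subsequence. Passing to the limit gives
$$\|\mathcal S(f_0,\theta,0)-\mathcal S(f_0,\theta',0)\|_2\le L\|\theta-\theta'\|_s$$
for continuous scalar $\theta,\theta'\in\mathcal T$. These are $L^s$-dense among the scalar elements of $\mathcal T$, and $\mathcal S$ is continuous by Theorem 4.6. The bound therefore holds for all scalar conductivities, which contradicts the lower bounds of that theorem.

Finally, the maps $\Theta\mapsto\mathcal S^h(f_0,\theta^h,0)$ form a convergent sequence, by Céa's lemma and the uniform convergence of $\theta^h$. Their Lipschitz constants are at most $\|f_0\|_2L_D(s)$, so $L_D(s)\to\infty$. ∎

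Part (a) concerns the branch that the VarMiON is designed to imitate. It does not assert that training finds a branch with the same bound. Part (b) applies however the networks are obtained.

## 5 Extension to nonlinear problems

Replace the flux $\theta\nabla u$ in (2.1) by $\mathbf a(x,\theta(x),\nabla u)$, where $\theta$ is now a measurable parameter field with values in $[0,1]$.

**Assumption 5.1.** The law $\mathbf a$ is measurable in $x$ and satisfies $\mathbf a(x,\theta,0)=0$. For all arguments, the pair
$$\big(\xi-\xi',\ \mathbf a(x,\theta,\xi)-\mathbf a(x,\theta,\xi')\big)$$
is $\kappa$-elliptic, and
$$|\mathbf a(x,\theta,\xi)-\mathbf a(x,\theta',\xi)|\le C_a|\theta-\theta'||\xi|.$$

The ellipticity condition holds, for example, if $\mathbf a=\nabla_\xi W$ with $\kappa^{-1}I\le D^2_\xi W\le\kappa I$. By (2.2) the law is strongly monotone and Lipschitz in $\xi$, so the exact and Galerkin problems have unique solutions.

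**Theorem 5.2.** *Under Assumption 5.1, the upper bounds of Theorem 4.6 and the estimate of Corollary 4.8 hold for the nonlinear problem, in the same ranges of $s$. The constants depend also on $C_a$.*

*Proof.* Let $u$ and $u'$ be the solutions for $\theta$ and $\theta'$. Set
$$E=\nabla(u-u'),\qquad\sigma=\mathbf a(x,\theta,\nabla u)-\mathbf a(x,\theta,\nabla u').$$
By (2.2), there is a measurable symmetric matrix field $H$ with $|H|\le\nu$ and $H(\sigma+E)=\sigma-E$. Indeed, we may take a suitable multiple of a Householder reflection or of the identity. Then $\tilde\theta=(I-H)^{-1}(I+H)$ belongs to $\mathcal T$, and $\sigma=\tilde\theta E$.

Let $v$ solve the linear problem with conductivity $\tilde\theta$ and source $g$. Then
$$(g,u-u')=(\nabla v,\sigma)=\big(\nabla v,\ \mathbf a(x,\theta',\nabla u')-\mathbf a(x,\theta,\nabla u')\big).$$
The right side is at most $C_a\int_\Omega|\theta-\theta'||\nabla u'||\nabla v|$, which replaces (4.9).

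The pair $(\nabla u',\mathbf a(x,\theta',\nabla u'))$ is $\kappa$-elliptic, so Theorem 4.4 applies to both $u'$ and $v$. The rest of the proof of the upper bounds is unchanged. For the Galerkin problem, take $v\in\mathcal V^h$ and use Theorem 4.7. ∎

## 6 Conclusions

For heat conduction on a cube, the square root of the contrast decides which Lebesgue norms make the solution operator Lipschitz. Among the exponents $s>d/2$, they are exactly those with $s>\sqrt{\Lambda/\lambda}$. The threshold is the same for the PDE, for its Lagrange discretizations on quasi-uniform meshes, and for the exactly mimetic network. At or below it, no convergent architecture has bounded Lipschitz constants. Behind these statements is the optimal integrability exponent $2\kappa/(\kappa-1)$, which is the same in every dimension $d\ge2$.

Several questions remain. Our global estimates use reflections of the cube, and re-entrant corners or other junctions between boundary conditions may lower the exponent. We have proved the endpoint energy bound only for the exact solution. We have also not determined how fast $L_D(s)$ grows with the number of sensors when $s\le\kappa$.

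## References

[1] K. Astala. Area distortion of quasiconformal mappings. *Acta Math.* 173 (1994), 37–60.

[2] K. Astala, D. Faraco and L. Székelyhidi Jr. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 7 (2008), 1–50.

[3] K. Astala, T. Iwaniec, I. Prause and E. Saksman. Burkholder integrals, Morrey's problem and quasiconformal mappings. *J. Amer. Math. Soc.* 25 (2012), 507–531.

[4] A. Baernstein II and S. Montgomery-Smith. Some conjectures about integral means of $\partial f$ and $\bar\partial f$. In *Complex Analysis and Differential Equations* (Uppsala, 1997), 1999.

[5] R. Bañuelos and P. Janakiraman. $L^p$-bounds for the Beurling–Ahlfors transform. *Trans. Amer. Math. Soc.* 360 (2008), 3603–3612.

[6] A. Bonito, R. A. DeVore and R. H. Nochetto. Adaptive finite element methods for elliptic problems with discontinuous coefficients. *SIAM J. Numer. Anal.* 51 (2013), 3106–3134.

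[7] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2002.

[8] D. L. Burkholder. Explorations in martingale theory and its applications. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Math. 1464, Springer, 1991.

[9] D. Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20 (2003), 889–909.

[10] B. Gustafsson and M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Anal.* 22 (1994), 1221–1245.

[11] T. Iwaniec. Extremal inequalities in Sobolev spaces and quasiconformal mappings. *Z. Anal. Anwendungen* 1 (1982), 1–16.

[12] T. Iwaniec and C. Sbordone. Quasiharmonic fields. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 18 (2001), 519–572.

[13] F. Leonetti and V. Nesi. Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton. *J. Math. Pures Appl.* 76 (1997), 109–124.

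[14] Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart and A. Anandkumar. Fourier neural operator for parametric partial differential equations. arXiv:2010.08895, 2020.

[15] L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3 (2021), 218–229.

[16] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17 (1963), 189–206.

[17] G. W. Milton. Modelling the properties of composites by laminates. In *Homogenization and Effective Moduli of Materials and Media*, Springer, 1986.

[18] Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform. Preprint, 2026. Cited from memory.

[19] D. Patel, D. Ray, M. R. A. Abdelmalik, T. J. R. Hughes and A. A. Oberai. Variationally mimetic operator networks. arXiv:2209.12871, 2022.

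[20] V. Šverák. Examples of rank-one convex functions. *Proc. Roy. Soc. Edinburgh Sect. A* 114 (1990), 237–242.
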